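# Knapsack Has Linear Smoothed Complexity under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Core algorithms often solve a knapsack instance in little more time than its fractional relaxation. Beier and Vöcking explained this for uniformly random instances by proving an expected running time of $n\,\mathrm{polylog}(n)$. We show that a small amount of noise on an arbitrary instance suffices, and that the logarithmic factors can be removed.

Let an adversary choose a nonnegative capacity and $n$ items with weights and profits in $[-1,1]$. Add independent Gaussian noise of standard deviation $\sigma\le1$ to every weight and every profit. We give an exact core algorithm whose expected running time on a real RAM is $O(n)$ for $\sigma\ge\exp(-c\sqrt{\log n})$, and $O(n\sigma^{-C})$ for all $\sigma$, where $c,C>0$ are constants.

The classical core can contain all items of such an instance. We define a different core that is computable in linear time and has $\mathrm{poly}(\log n/\sigma)$ items with high probability, for any fixed number $d$ of constraints. If $\sigma\ge\exp(-o(\sqrt{\log n}))$, we solve the problem with $d$ constraints in time $O(n)+n^{d/2+o(1)}$ with probability $1-o(1)$.

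## 1 Introduction

We consider $n$ items with profits $p_i\in\mathbb R$ and weights $w_i\in\mathbb R^d$, together with capacities $b\in\mathbb R^d_{\ge0}$. The task is to

$$\text{maximize }\sum_{i\in[n]}p_ix_i\quad\text{subject to}\quad\sum_{i\in[n]}w_ix_i\le b,\qquad x\in\{0,1\}^n .$$

The number $d$ is fixed, and $d=1$ is the 0/1 knapsack problem. Our input model is that of Spielman and Teng [23]. An adversary fixes $b$ and a value in $[-1,1]$ for each profit and each weight. Every profit and weight is then perturbed by an independent Gaussian with mean $0$ and standard deviation $\sigma\in(0,1]$. Negative values are kept. Time is measured on a real RAM with rounding. Throughout, we write

$$L=\lceil(\ln n)/\sigma\rceil .$$

Balas and Zemel [1] proposed to solve the relaxation first and then to search only among a few items, the *core*. For uniformly random instances, Lueker [18] bounded the expected integrality gap by $O(\log^2n/n)$. Goldberg and Marchetti-Spaccamela [14] deduced that a thin stripe around the Dantzig ray is a valid core. Beier and Vöcking [3] enumerated the dominating sets over this stripe and obtained expected time $n\,\mathrm{polylog}(n)$, with an extension to weakly correlated instances. For several constraints, gap bounds give polynomial time on random instances, with an exponent that is polynomial or worse in $d$ [7, 8, 12, 13].

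All these analyses use the global shape of the input distribution. Pisinger [21] showed experimentally that other instances and capacities can produce difficult cores. In our model the stripe can fail completely. Take $d=1$, let all mean weights and profits be $1$, and let $b=3/2$ and $\sigma=1/\ln^2n$. With high probability the gap is $\frac12+o(1)$ and every item is within $o(1)$ of the Dantzig ray. The stripe then contains all $n$ items.

The known bounds for adversarial instances come from other methods. The algorithm of Nemhauser and Ullmann [20] takes expected time $O(n^3\phi)$ if the profits have densities at most $\phi$ on $[0,1]$ [4, 2]. With $d$ perturbed objectives and quasiconcave densities, the expected number of dominating sets is $O(n^{2d}\phi^d)$ [11]. Alternatively, one can round the profits and call a pseudo-polynomial algorithm [5, 22]. This generally requires a precision of $1/n$ or finer, and even recent pseudo-polynomial algorithms [9, 16, 25] then give bounds that are polynomially larger than $n$. For $d=1$ these results need less randomness than ours, because they leave the weights unperturbed and allow general densities. They do not, however, explain almost linear running times.

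**Our contribution.** We prove three results in the Gaussian model above. Our algorithms are deterministic, are correct on every input, and know neither $\sigma$ nor the unperturbed instance.

- For every fixed $d$, we compute in time $O(n)$ a number for each item, called its charge. With probability $1-n^{-\omega(1)}$, only the $L^{O(1)}$ items of smallest charge need to be exchanged (Theorem 4).
- For every fixed $d$ and all $\sigma,\theta\in[e^{-\sqrt{\ln n}},1]$, we find an optimal solution in time $O(n)+n^{d/2}\exp(O(\ln^2(L/\theta)))$ with probability at least $1-\theta$ (Theorem 8).
- For $d=1$, the expected running time is $O(n)$ if $\sigma\ge e^{-c\sqrt{\ln n}}$, and $O(n\sigma^{-C})$ for every $\sigma$ (Theorem 12).

A small core alone does not give linear time, because dynamic programming over it may need tables with more than $n$ entries. We therefore use dynamic programming only at a much coarser precision. This leaves a set of candidate solutions, which we search in about the square root of its size by the two-list technique of Horowitz and Sahni [15]. The experiments in [3] already indicated that two lists make the work on the core sublinear.

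The main step is to show that only about $n^d$ candidates remain. We cannot count them directly, since the adversary controls the arithmetic structure of the core. Instead we show that a larger number of near misses would force a solution better than the optimum. We make no attempt to optimize the exponents of $L$.

**Outline.** Section 2 fixes notation and collects the tools. Section 3 introduces the core. Section 4 proves the bound on near misses. Section 5 gives the algorithm for $d$ constraints, and Section 6 turns it into an expected linear time algorithm for $d=1$. One routine proof is deferred to the Appendix.

## 2 Tools and Techniques

Let $D=d+1$. All constants depend only on $d$, and $n$ is assumed to be sufficiently large. Since $L\ge\ln n$, any fixed positive power of $L$ exceeds any constant. We write $|\cdot|$ for the maximum norm and $B(z,r)$ for its closed balls.

### 2.1 The relaxation and the loss

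We represent item $i$ by the point $a_i=(p_i,-w_i)\in\mathbb R^D$, with coordinates numbered $0,\dots,d$. Let $a(x)=\sum_ix_ia_i$, $p(x)=\sum_ix_ip_i$, $q(P)=(P,-b)$ and $e_0=(1,0,\dots,0)$. Then $x$ is feasible with profit at least $P$ if and only if $a(x)\ge q(P)$. Let $x^*$ be an optimal solution and $\mathrm{OPT}$ its profit. Let $\bar x$ be an optimal fractional solution and $V$ its profit.

A *direction* is a vector $\lambda\in[0,1]^D$ together with an index $k$ such that $\lambda_k=1$. Let $v(a)\in\mathbb R^d$ be $a$ without coordinate $k$. The map $a\mapsto(v(a),\lambda\cdot a)$ preserves volume and distorts distances by a factor of at most $D$. Set $x^\lambda_i=1$ if $\lambda\cdot a_i>0$, and $x_i^\lambda=0$ otherwise. For $x\in[0,1]^n$, define

$$\mathrm{cost}_\lambda(x)=\lambda\cdot a(x^\lambda)-\lambda\cdot a(x)=\sum_i|\lambda\cdot a_i|\,|x_i-x_i^\lambda| .$$

By duality, $V=\min_{y\ge0}\big(b\cdot y+\sum_i\max(0,p_i-y\cdot w_i)\big)$. A minimizer $y$ can be found in time $O(n)$ for fixed $d$ [1, 24]. From now on, $\lambda$ is the direction proportional to $(1,y)$, and $u_i=\lambda\cdot a_i$. Duality says that $\lambda\cdot a(x^\lambda)=\lambda\cdot q(V)$. For every feasible $x$ we obtain the identity of [14]:

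$$\mathrm{loss}(x):=\lambda_0(V-p(x))=\mathrm{cost}_\lambda(x)+\lambda\cdot\big(a(x)-q(p(x))\big).\tag{1}$$

Both terms on the right are nonnegative. Let $\Gamma=\mathrm{loss}(x^*)$. We say that $x$ *flips* item $i$ if $x_i\ne x^\lambda_i$. By (1), $\bar x$ has cost $0$ and flips only items with $u_i=0$.

### 2.2 Two known results

The first is the mean-zero, fixed-dimension case of a theorem of Borst, Dadush and Mikulincer [8, Theorem 4].

**Lemma 1.** *There is $\kappa=\kappa(d)>0$ with the following property. Let $N$ be sufficiently large, and take $N$ independent log-concave vectors in $\mathbb R^d$ with mean $0$ and identity covariance. With probability at least $1-e^{-\kappa N}$, every $t\in B(0,\kappa\sqrt N)$ is within distance $e^{-\kappa N}$ of a subset sum of these vectors.*

The second is the Remez inequality of Brudnyi and Ganzburg [10].

**Lemma 2.** *Let $B\subset\mathbb R^D$ be a convex body, let $A\subseteq B$ have positive measure, and let $\Pi$ be a real polynomial of degree at most $\ell$. Then $\sup_B|\Pi|\le(4D\,\mathrm{vol}B/\mathrm{vol}A)^\ell\,\sup_A|\Pi|$.*

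### 2.3 Regular instances

In this subsection we assume $L^{4D}\le n$. Let $f_i$ be the density of $a_i$, let $f=\sum_if_i$, and let $\mu(R)=\int_Rf$. We write $\#R$ for the number of items in a region $R$. Set $s=L^{-2}$.

A point is *typical* for item $i$ if it is within distance $\sigma\ln n$ of the mean of $a_i$. Typical points lie in $B(0,2L)$. Differentiating $\ln f_i$ gives

$$|\ln f_i(a')-\ln f_i(a)|\le2DL\,|a'-a|\qquad\text{if $a$ is typical for $i$ and }|a'-a|\le1/L .\tag{2}$$

At all other points, $f_i(a)\le\sigma^{-D}e^{-(\ln n)^2/2}\le1/n$. Hence

$$f_i(a)\le2f_i(a')+1/n\quad\text{and}\quad f(a)\le2f(a')+1\qquad\text{whenever }|a-a'|\le L^{-3/2}.\tag{3}$$

In particular, (3) applies at distance $O(s)$. For a direction $\lambda'$, let

$$\nu(\lambda')=\max\{f(a):\lambda'\cdot a=0,\ |v(a)|\le2L\}\le nL^D ,$$

and call a fixed maximizer the *peak* of $\lambda'$. We use two consequences of (3) repeatedly. First, $f\le2\nu(\lambda')+1$ wherever $|v(a)|\le2L$ and $|\lambda'\cdot a|=O(s)$. Second, if $\nu(\lambda')\ge3$, then $f\ge\nu(\lambda')/3$ within distance $O(s)$ of the peak.

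An instance is *regular* if it has the following properties.

**(R1)** Every $a_i$ is typical for $i$, and any $D$ of the $a_i$ are linearly independent.

**(R2)** Every parallelotope $R\subseteq B(0,L^2)$ satisfies $\mu(R)/2-L^2\le\#R\le2\mu(R)+L^2$.

**(R3)** Let a direction $\lambda'$, a point $v'\in[-3L,3L]^d$ and a number $h\in(0,1]$ have all their entries in $n^{-4}\mathbb Z$. Put
$$Q^\pm=\{a:|v(a)-v'|\le s,\ \pm\lambda'\cdot a\in[h,2h]\},$$
and suppose that $(2s)^dh\sum_i\min_{Q^\pm}f_i\ge2L^9$ for both signs. Then for every $t\in[-L^2,L^2]^d$ there are sets $F^\pm$ of at most $L^9$ items in $Q^\pm$ such that
$$\Big|\sum_{i\in F^-}v(a_i)-\sum_{i\in F^+}v(a_i)-t\Big|\le h .$$

**Lemma 3.** *If $L^{4D}\le n$, the instance is regular with probability $1-n^{-\omega(1)}$.*

The proof is in the Appendix. Regularity does not refer to the relaxation, so we may apply (R2) and (R3) to regions that depend on $\lambda$. By (R1), $\bar x$ flips at most $d$ items.

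## 3 A Small Core: Charging for Dominating Items

The stripe of [14] consists of the items with $|u_i|\le\Gamma$. We sharpen this test by the classical dominance relation between single items (see [19]). An optimal solution that flips an item also flips all better items on the same side of the hyperplane, so their costs can be added up.

Divide the smallest cube $B(0,r)$ that contains all items into $\lfloor n^{1/D}\rfloor$ equal parts along each axis. Write $j\succ i$ if item $j$ lies in a strictly higher part than item $i$ along every axis. The *charge* of item $i$ is

$$\pi_i=|u_i|+\begin{cases}\sum_{j\succ i,\ u_j\le0}|u_j|&\text{if }u_i\le0,\\[2pt]\sum_{j\prec i,\ u_j>0}|u_j|&\text{if }u_i>0.\end{cases}$$

The grid has at most $n$ boxes, so prefix sums give all charges in time $O(n)$. Define

$$\mathrm{Core}(\gamma)=\{i:\pi_i\le\gamma\}.$$

If $x^*$ flips $i$, then it flips every $j$ in the sum for $\pi_i$. Otherwise, flipping $j$ instead of $i$ would preserve feasibility and increase the profit. Hence $\pi_i\le\mathrm{cost}_\lambda(x^*)\le\Gamma$. Thus, on every input,

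$$x^*\text{ flips only items of }\mathrm{Core}(\Gamma).\tag{4}$$

Let $m_0=L^{10D+25}$.

**Theorem 4.** *For every fixed $d$ and every $\sigma\in(0,1]$, with probability $1-n^{-\omega(1)}$, the set $\mathrm{Core}(\Gamma)$ has at most $m_0$ items.*

There are two cases. If many items lie close to the hyperplane $\lambda\cdot a=0$, they can repair the fractional solution cheaply, as in [18, 13, 8], and the stripe is thin. If few do, the gap can be large, but then crowded regions receive high charges.

Call a cube of the grid $s\mathbb Z^D$ *light* if it contains at most $L^{6D+25}$ items. In a regular instance at most $L^{4D}$ cubes contain items, so at most $m_0$ items lie in light cubes. Theorem 4 is trivial if $L^{4D}>n$. Otherwise it follows from Lemma 3 and the next lemma.

**Lemma 5.** *Let $L^{4D}\le n$ and let the instance be regular. Then $V-\mathrm{OPT}\le L^{6D+22}$, and there is a power of two $\gamma\ge\Gamma$ for which one of the following holds.*

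- *Dense case: $\gamma\le s$ and $\gamma\,\nu(\lambda)\ge L^{2d+20}$, and at most $m_0$ items have $|u_i|\le3\gamma$.*
- *Sparse case: $1\le\gamma\le2L^{6D+22}$, and every item outside the light cubes has $\pi_i>\gamma$ and $|u_i|\ge s$.*

*Proof.* Write $\nu=\nu(\lambda)$, and let $a^\circ$ be the peak of $\lambda$.

*Case 1: $\nu\ge L^{5D+20}$.* We first bound $\lambda_0$ from below. By (R2), only $O(\nu L^{-2D-1})$ items have $0<u_i\le L^{-3D}$. On the other hand, $\Omega(\nu L^{-2D})$ items have $|v(a_i)-v(a^\circ)|\le s$ and $u_i\in[s,2s]$. Let $n_+$ be the number of items with $u_i>0$. Then $n_+\ge d$, and at least half of these items have $u_i>L^{-3D}$. Since $b\ge0$,

$$\tfrac12n_+L^{-3D}\le\lambda\cdot a(x^\lambda)=\lambda\cdot q(V)\le\lambda_0V\le2L\lambda_0(n_++d).$$

Hence $\lambda_0\ge L^{-3D-2}$. Put $g=L^{2d+20}/\nu$. Then $g\le L^{-3D-2}\le\lambda_0$.

Let $z=a(\bar x)-(g/\lambda_0)e_0$, so that $z\ge q(V-g/\lambda_0)$. We construct a solution $x$ with $a(x)\ge z$. Round $\lambda$ and $v(a^\circ)$ to $\lambda'$ and $v'$ with entries in $n^{-4}\mathbb Z$. Choose $h\in n^{-4}\mathbb Z$ between $L^{2d+10}/\nu$ and twice this value. Note that $n^{-2}\le h\le s$.

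The regions $Q^\pm$ lie within distance $O(s)$ of $a^\circ$. By (3), $\sum_i\min_{Q^\pm}f_i\ge\nu/3$, so the hypothesis of (R3) holds. All items in $Q^\pm$ satisfy $0<\pm u_i\le3h$. Apply (R3) with $t=v(z-a(x^\lambda))+(h,\dots,h)$, which has norm at most $2dL+2$. Let $x$ be the solution that flips exactly $F^+\cup F^-$. Then

$$v(a(x)-z)\in[0,2h]^d\quad\text{and}\quad\lambda\cdot(a(x)-z)=g-\mathrm{cost}_\lambda(x)\ge g-6L^9h\ge2dh .$$

Therefore coordinate $k$ of $a(x)-z$ is nonnegative as well. It follows that $\Gamma\le g$ and $V-\mathrm{OPT}\le1$. Let $\gamma$ be a power of two in $[g,2g]$. By (R2), the number of items with $|u_i|\le3\gamma$ is $O(\nu L^d\gamma+L^2)\le m_0$.

*Case 2: $\nu<L^{5D+20}$.* By (R2), at most $L^{6D+20}$ items have $|u_i|\le10Ds$. Call a cube $Q$ of the grid $s\mathbb Z^D$ *far* if it contains an item with $|u_i|>10Ds$. We treat far cubes for which this $u_i$ is negative. The other sign is symmetric.

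Let $Q'=Q+(3s,\dots,3s)$. On $Q\cup Q'$ we have $\lambda\cdot a\le-s$. Every point of $Q'$ exceeds every point of $Q$ by at least $2s$ in each coordinate. By (3) and (R2),

$$\#Q'\ge\#Q/8-2L^2 .\tag{5}$$

We claim that $x^*$ flips fewer than $L^5$ items of $Q$. Suppose otherwise, and let $\hat x=(\bar x+x^*)/2$. This point is feasible and has profit at least $\mathrm{OPT}$. It equals $\frac12$ on the flipped items of $Q$ and is at most $\frac12$ on the items of $Q'$. Decrease it by $\frac12$ on $L^4$ flipped items of $Q$, and increase it by $\frac12$ on $L^4$ items of $Q'$, which exist by (5). The resulting point $x'\in[0,1]^n$ satisfies $a(x')\ge a(\hat x)+(L^2,\dots,L^2)$.

A vertex of the polytope $\{x\in[0,1]^n:a(x)=a(x')\}$ has at most $D$ fractional entries. Rounding them changes each coordinate of $a(x)$ by at most $2DL<L^2$. This gives a feasible solution with profit greater than $\mathrm{OPT}$, a contradiction.

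So $x^*$ flips at most $L^{6D+20}+L^{4D+5}$ items. Since $\bar x$ flips at most $d$ items, $\Gamma\le V-\mathrm{OPT}\le L^{6D+22}$. Let $\gamma$ be a power of two between $L^{6D+22}$ and twice this value.

Finally, let item $i$ lie in a cube $Q$ that is not light. Then $Q$ is far, so $|u_i|\ge s$. The grid that defines the charges has side length at most $s$, so all items of $Q'$ contribute to $\pi_i$. By (5), $\pi_i\ge s\,\#Q'>\gamma$. □

## 4 Counting Near Misses

The following lemma concerns subset sums of independent vectors with arbitrary centers. Fix an open convex cone $\mathcal C\subset\mathbb R^D$, a point $o$ and a vector $w\in\overline{\mathcal C}$. The closed sets

$$K_P=o+Pw+\overline{\mathcal C},\qquad P\in\mathbb R,$$

decrease as $P$ grows. Given vectors $\xi_1,\dots,\xi_N$, call a point *free* if it lies in some $K_P$ whose interior contains no subset sum. In our application $K_P$ is a linear image of the region "feasible with profit at least $P$", and all points of $K_{\mathrm{OPT}}$ are free. Subset sums are counted with multiplicity.

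**Lemma 6.** *There is a constant $c_1$ with the following property. Let $m\ge\max(N,c_1)$ be an integer, and let $\mathrm{vol}(\mathcal C\cap B(0,1))\ge\alpha$ for some $\alpha\in(0,1]$. Let $\xi_1,\dots,\xi_N$ be independent, each uniform on an axis-parallel unit cube in $B(0,m)$. With probability at least $1-1/m$, every free point has at most $m^{c_1\ln m}/\alpha$ subset sums within distance $m^{-c_1\ln m}$.*

The idea is as follows. We approach a free point through a sequence of scales and find one at which the number of subset sums does not drop too quickly. At that scale, Fourier analysis shows that their local density is close to a polynomial. By Lemma 2 this polynomial is large at most points. A small random shift therefore moves some subset sum into the region that was supposed to be empty.

*Proof.* Let $J=\lceil11\ln m\rceil$ and $r_j=m^{-30(j+1)}$ for $0\le j\le J$. Let $T_j\le2^m$ be the largest number of subset sums in a ball $B(z,r_j)$ with free center $z$. For large $c_1$ we have $r_J\ge m^{-c_1\ln m}$, so failure of the conclusion implies $\alpha T_J\ge m^{c_1\ln m}$. In that case all numbers $\ln(\alpha T_j)$ lie in $[1,m]$. Since $1.1^J>m$, some $j<J$ satisfies $\alpha T_j\le(\alpha T_{j+1})^{1.1}$.

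Among any $T_{j+1}$ subsets, at least $(T_{j+1}-1)/m$ contain a common index $i$. Round this number down to a power of two $X$, and put $Y=\alpha X$. Then $T_{j+1}\le3mX$, and hence

$$Y\ge m^{c_1\ln m}/(3m)\tag{6}$$

and $\alpha T_j\le(3mY)^{1.1}\le Y^{1.2}$. Thus the following event $\mathcal E(i,j,X)$ occurs:

(a) For some free point $z'$, at least $X$ subsets containing $i$ have their sum in $B(z',r_{j+1})$.

(b) For every free point $z$, at most $Y^{1.2}/\alpha$ subsets have their sum in $B(z,r_j)$.

There are at most $m^3$ triples $(i,j,X)$. We fix one that satisfies (6) and show that $\mathbf{Pr}[\mathcal E(i,j,X)]\le m^{-4}$.

*Adding noise.* Put $\rho=r_j$, $\tau=\rho m^{-3}$ and $\delta=r_{j+1}=\rho m^{-30}$. Obtain $\xi'$ from $\xi$ by adding an independent Gaussian with covariance $\tau^2I$ to each vector. Obtain $\xi''$ from $\xi'$ by adding to $\xi'_i$ an independent vector $U$ that is uniform on $B(0,\delta)$.

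Shifting a uniform distribution on a unit cube changes it, in total variation, by at most the $\ell_1$-norm of the shift. So the laws of $\xi$ and $\xi''$ differ by at most $D(m\tau+\delta)\le m^{-5}$, and it suffices to consider the event for $\xi''$. Except with probability $m^{-5}$, all the added Gaussians have norm at most $m\tau$. We assume this. Then each subset sum moves by at most $\rho/m$ from $\xi$ to $\xi'$.

*Choosing a center before $U$ is drawn.* Let $H$ be the set of points $z$ such that at least $X$ subsets containing $i$ have their $\xi'$-sum in $B(z,2\delta)$. This set is compact. If it is empty, (a) fails for $\xi''$. Otherwise, let $z$ be the lexicographically first point of $H$ that maximizes the upper semicontinuous function $\sup\{P:z\in K_P\}$.

With each point of the grid $(\rho/4)\mathbb Z^D$, associate the family of subsets that contain $i$ and whose $\xi$-sum is within distance $\rho/2$ of that point. These families depend only on $\xi$, and at most $G=(10m^2/\rho)^D=m^{O(\ln m)}$ of them are nonempty. Let $\mathcal F$ be the family of a grid point nearest to $z$. It includes the $X$ subsets that witness $z\in H$, and all its $\xi''$-sums lie in $B(z,\rho)$.

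Fix a set $S\subseteq\mathcal C\cap B(0,\delta)$ of volume $\alpha\delta^D$. Let $\psi(t)$ be the number of subsets in $\mathcal F$ whose $\xi'$-sum lies in $t+S$.

Suppose that $\mathcal E(i,j,X)$ holds for $\xi''$. The point $z'$ from (a) belongs to $H$, and also to some $K_P$ whose interior contains no $\xi''$-sum. By the choice of $z$ we have $z\in K_P$. So $z$ is free for $\xi''$, and $z+S$ lies in the interior of $K_P$. Together with (b), this gives

$$|\mathcal F|\le Y^{1.2}/\alpha\qquad\text{and}\qquad\psi(z-U)=0 .\tag{7}$$

Here $z$, $\mathcal F$ and $\psi$ do not depend on $U$. We assume the first part of (7) and show that $\psi$ has few zeros in $B=B(z,3\delta)$.

*High frequencies.* Condition on $\xi$, and consider for the moment the function $\psi$ defined by the family $\mathcal F$ of any fixed grid point. Write $\xi'(F)$ for the sum of a subset $F$. The Fourier transform of $\psi$ satisfies

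$$|\hat\psi(\zeta)|=|\hat1_S(\zeta)|\cdot\Big|\sum_{F\in\mathcal F}e^{-\mathrm i\,\zeta\cdot\xi'(F)}\Big| .$$

For $F\ne F'$, the difference $\xi'(F)-\xi'(F')$ is Gaussian with covariance at least $\tau^2I$. So for $|\zeta|>m/\tau$, the expected square of the last factor is at most $|\mathcal F|+|\mathcal F|^2e^{-m^2/2}\le2|\mathcal F|$. Let $\psi_0$ be the inverse transform of $\hat\psi$ restricted to $|\zeta|\le m/\tau$. By Plancherel's identity,

$$\mathbf E\int(\psi-\psi_0)^2\le2|\mathcal F|\alpha\delta^D .$$

By Markov's inequality and a union bound, except with probability $m^{-5}$ the integral is at most $2m^5G|\mathcal F|\alpha\delta^D$ for all grid points at once. By (6), $2m^5G\le Y^{0.1}$ for large $c_1$. For our chosen family, the mean of $(\psi-\psi_0)^2$ over $B$ is therefore at most $Y^{1.3}$.

*Low frequencies.* We have $|\hat\psi|\le Y^{1.2}\delta^D$. For $t\in B$ and $|\zeta|\le m/\tau$, we also have $|\zeta\cdot(t-z)|\le3D\delta m/\tau\le m^{-25}$. In the integral that defines $\psi_0$, replace $e^{\mathrm i\zeta\cdot(t-z)}$ by its Taylor polynomial of degree

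$$\ell=\lfloor\ln Y/(50\ln m)\rfloor .$$

This yields a real polynomial $\Pi$ of degree at most $\ell$ such that, on $B$,

$$|\psi_0-\Pi|\le Y^{1.2}(\delta m/\tau)^Dm^{-25(\ell+1)}\le Y^{0.7}.$$

Thus the root mean square of $\psi-\Pi$ over $B$ is at most $2Y^{0.7}$.

*Zeros are rare.* Each subset that witnesses $z\in H$ contributes $\alpha\delta^D$ to $\int_B\psi$. So $\psi$ has mean at least $Y/6^D$ on $B$, and $\sup_B|\Pi|\ge Y^{0.95}$. Let $A=\{t\in B:|\Pi(t)|\le Y^{0.8}\}$. If $A$ had relative volume at least $m^{-5}$, Lemma 2 would give

$$\sup_B|\Pi|\le m^{6\ell}Y^{0.8}\le Y^{0.92},$$

a contradiction. At a zero of $\psi$ outside $A$ we have $|\psi-\Pi|>Y^{0.8}$. Such zeros have relative volume at most $4Y^{-0.2}\le m^{-5}$. Consequently $\mathbf{Pr}_U[\psi(z-U)=0]\le2\cdot3^Dm^{-5}$.

Adding the three exceptional probabilities, we get $\mathbf{Pr}[\mathcal E(i,j,X)]\le(3+2\cdot3^D)m^{-5}\le m^{-4}$. □

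## 5 Algorithm SmoothCore 1: Searching the Candidates with Two Lists

The algorithm first computes $\lambda$, $V$, $a(x^\lambda)$ and a heap of all charges, in time $O(n)$. After this, any set $\mathrm{Core}(\gamma)$ can be listed in time proportional to its size. Given $\gamma$, a *core solution* is a 0/1 vector that flips only items of $\mathrm{Core}(\gamma)$. If the best feasible core solution has loss at most $\gamma$, then $\Gamma\le\gamma$, and this solution is optimal by (4). We output solutions only with this certificate.

**The procedure Split$(\gamma,\varepsilon)$.** Let $N=|\mathrm{Core}(\gamma)|$. For $z\in\mathbb R^D$ put $\Lambda z=(z,\lambda\cdot z/\gamma)$ and $\|z\|=|\Lambda z|$. Flipping item $i$ changes $\Lambda a(x)$ by $\pm\Lambda a_i$. Round these $N$ vectors to $\varepsilon\mathbb Z^{D+1}$.

Build the usual layered graph of dynamic programming. The nodes of layer $j$ are the subset sums of the first $j$ rounded vectors, and each edge decides whether to flip the next item. Paths from the source to the last layer correspond to core solutions.

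For a threshold $P$, accept a node of the last layer if it is within distance $N\varepsilon$ of $\Lambda(z-a(x^\lambda))$ for some $z\ge q(P)$. This test is a linear program of constant size. Core solutions that end in accepted nodes are *candidates*. Every feasible core solution with profit at least $P$ is a candidate. Conversely, every candidate $x$ satisfies

$$\|a(x)-z\|\le2N\varepsilon\quad\text{for some }z\ge q(P).\tag{8}$$

Start with $P=V$ and decrease $P$ in steps of $\varepsilon/\|e_0\|$. For each $P$, compute the best feasible candidate, and stop as soon as its profit is at least $P$. It is then the best feasible core solution. Output it if its loss is at most $\gamma$. The procedure produces an output whenever $\gamma\ge\Gamma$.

**Lemma 7.** *If the graph has $W$ nodes and there are $T$ candidates, then the best feasible candidate can be found in time $W(N+2)^{O(1)}(1+\sqrt T)$.*

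*Proof.* For every node $t$, count the paths $\mathrm{in}(t)$ from the source to $t$ and the paths $\mathrm{out}(t)$ from $t$ to accepted nodes. Clearly $\mathrm{in}(t)\,\mathrm{out}(t)\le T$. The case $T\le1$ is trivial. If $T>1$, every candidate uses an edge $(t,t')$ with $\mathrm{out}(t)>\sqrt T\ge\mathrm{out}(t')\ge1$. For such an edge, $\mathrm{in}(t)<\sqrt T$.

For each of these edges, list all paths into $t$ and all accepted paths out of $t'$, with their exact weights and profits. Both lists have length at most $\sqrt T$. For each entry of the first list, find the most profitable entry of the second that fits into the remaining capacities. A range tree [6] does this with overhead $O(\log^dT)=O(N^d)$. □

**Choosing the parameters.** We interleave all choices, as in Levin's universal search [17]. Number the runs Split$(2^{j},2^{-j'})$, for $j\in\mathbb Z$ and $j'\in\mathbb N$, so that each has an index $O((|j|+j'+1)^2)$. In phase $r=1,2,\dots$, restart each run of index $i\le2^{r/2}$ with a budget of $2^r/i^2$ steps. Stop at the first output. The total time exceeds that of any successful run by a factor of at most $O((|j|+j'+1)^4)$.

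**Theorem 8.** *Algorithm SmoothCore 1 always computes an optimal solution. Let $d$ be fixed and let $\sigma,\theta\in[e^{-\sqrt{\ln n}},1]$. With probability at least $1-\theta$, its running time is*
$$O(n)+n^{d/2}\exp\!\big(O(\ln^2(L/\theta))\big).$$

*Proof.* Correctness was shown above, and the assumption on $\sigma$ gives $L^{4D}\le n$. We want to apply Lemma 6 to the core items, but $\lambda$ depends on these items. We therefore replace $\lambda$ by a grid direction and show that few grid directions are relevant.

Let $s_1=1/(L^3m_0)$. A *frame* consists of deterministic data that define a linear map $\Phi$ and a random set $I$ of items. There are two kinds.

- A *sparse frame* is a direction $\tilde\lambda$ with entries in $L^{-4}\mathbb Z$. Here $\Phi(a)=a/s_1$, and $I$ is the set of items in light cubes.
- A *dense frame* is a power of two $\gamma\le s$ and a direction $\tilde\lambda$ with entries in $\gamma L^{-4}\mathbb Z$, such that $\gamma\,\nu(\tilde\lambda)\ge L^{2d+19}$. Here $\Phi(a)=(v(a),\tilde\lambda\cdot a/\gamma)/s_1$ and $I=\{i:|\tilde\lambda\cdot a_i|<2\gamma\}$.

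Dense frames have $\gamma\ge1/(nL^D)$, so there are $n^{O(1)}$ frames. A *frame solution* is a 0/1 vector that agrees with $x^{\tilde\lambda}$ outside $I$. A *cell* is the preimage under $\Phi$ of a unit cube of the integer grid. Cells have diameter at most $Ds_1$.

For a fixed frame, reveal the cell of every item. This determines $I$ almost surely. Then reveal $a_i$ exactly for all $i\notin I$. Call the frame *plausible* if the following conditions hold. They depend only on the revealed information.

(i) We have $|I|\le m_0$, and the cell of each $i\in I$ contains a point that is typical for $i$.

(ii) If the frame is dense, the items of $I$ can be moved within their cells so that some frame solution has a sum $z$ with $z\ge q(P)$ and $\tilde\lambda\cdot(z-q(P))\le\gamma$ for some $P$.

**Claim 9.** *Let the instance be regular and let $\gamma$ be as in Lemma 5. Then there is a plausible frame in which every core solution is a frame solution and $|\Phi(z)|\le2\|z\|/s_1$ for all $z$.*

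*Proof.* In the sparse case, round $\lambda$ down to a sparse frame $\tilde\lambda$. Then $|\tilde\lambda\cdot a_i-u_i|\le2DL^{-3}<s$. By Lemma 5, items outside $I$ are not in the core, and $x^\lambda$ and $x^{\tilde\lambda}$ agree on them. Condition (i) and the norm bound are immediate.

In the dense case, round $\lambda$ down to $\tilde\lambda$ with entries in $\gamma L^{-4}\mathbb Z$. The hyperplane of $\tilde\lambda$ contains a point within distance $s$ of the peak of $\lambda$ that has the same image under $v$. So $\nu(\tilde\lambda)\ge\nu(\lambda)/3$, and we obtain a dense frame.

Since $|\tilde\lambda\cdot a_i-u_i|<\gamma$, the set $I$ contains the core, its items have $|u_i|\le3\gamma$, and $x^\lambda=x^{\tilde\lambda}$ outside $I$. This gives (i) and the statement about core solutions. For (ii), take $x^*$ and $P=\mathrm{OPT}$, and use $\tilde\lambda\le\lambda$ and (1). The norm bound follows from $|\tilde\lambda-\lambda|\le\gamma/D$. □

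**Claim 10.** *A regular instance has $L^{O(1)}$ plausible frames.*

*Proof.* There are $L^{O(1)}$ sparse frames, and $O(\log n)$ choices of $\gamma$ and $k$ for a dense frame. Take two plausible dense frames with the same $\gamma$ and $k$ and with directions $\lambda',\lambda''$. It suffices to show that $\Delta=|\lambda'-\lambda''|\le\gamma L^{O(1)}$.

Let $(x',z',P')$ and $(x'',z'',P'')$ witness (ii), where $x',x''$ are the frame solutions. Assume $P'\ge P''$. Then

$$\lambda''\cdot z'\ge\lambda''\cdot q(P'')\ge\lambda''\cdot z''-\gamma .$$

At most $m_0$ items were moved within their cells. Hence $|z'-a(x')|\le D/L^3$, $|\lambda'\cdot(z'-a(x'))|\le\gamma$ and $|\lambda''\cdot(z''-a(x''))|\le\gamma$. The first two bounds give $|\lambda''\cdot(z'-a(x'))|\le\gamma+s\Delta/4$. As $\mathrm{cost}_{\lambda''}(x'')\le2m_0\gamma$, we obtain

$$\mathrm{cost}_{\lambda''}(x')\le(2m_0+3)\gamma+s\Delta/4 .\tag{9}$$

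For a lower bound, let $a^\circ$ be the peak of $\lambda'$. The function $(\lambda''-\lambda')\cdot a$ depends only on $v(a)$. Suppose it is nonnegative at $a^\circ$; the other case is symmetric. Then it is at least $s\Delta/2$ whenever $v(a)$ lies in a suitable corner cube of side $s/2$ of $B(v(a^\circ),s)$.

The points with such $v(a)$ and with $\lambda'\cdot a\in[-4\gamma,-3\gamma]$ form a parallelotope of $\mu$-measure at least $(s/2)^d\gamma\,\nu(\lambda')/3>2L^2$. By (R2) it contains an item $i$. This item is outside the set $I$ of the first frame, so $x'_i=0$, while $\lambda''\cdot a_i\ge s\Delta/2-4\gamma$. Hence $\mathrm{cost}_{\lambda''}(x')\ge s\Delta/2-4\gamma$. With (9) we get $\Delta\le4(2m_0+7)\gamma/s$. □

Let $m=\lceil L^{c_2}/\theta\rceil$ for a large constant $c_2$. Fix a frame, and condition on revealed information for which it is plausible. The vectors $\xi_i=\Phi(a_i)$, $i\in I$, are then independent and supported on unit cubes in $B(0,m)$. By (2), their joint density is at most $\exp(4D^2Lm_0s_1)\le2$ times the uniform density.

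Let $a_{\rm fix}=\sum_{i\notin I}x^{\tilde\lambda}_ia_i$. We apply Lemma 6 with

$$\mathcal C=\Phi(\mathbb R^D_{>0}),\qquad o=\Phi(q(0)-a_{\rm fix}),\qquad w=\Phi(e_0).$$

For a sparse frame we can take $\alpha=1$. For a dense frame, the image of $(0,s_1\gamma/D)^D$ lies in $\mathcal C\cap B(0,1)$, so we can take $\alpha=\gamma^d/D^D$. In both cases $1/\alpha\le n^dL^{O(1)}$.

The conclusion of Lemma 6 fails with conditional probability at most $2/m$. By Claim 10 and Lemma 3, the expected number of plausible frames is $L^{O(1)}$. So for large $c_2$, with probability at least $1-\theta$, the instance is regular and the conclusion holds for all plausible frames. Assume this from now on.

Take $\gamma$ from Lemma 5 and the frame from Claim 9. Let $r=m^{-c_1\ln m}$, and let $\varepsilon$ be the largest power of two with $2(2m_0+1)\varepsilon/s_1\le r/2$. All thresholds used by Split$(\gamma,\varepsilon)$ are at least $\mathrm{OPT}-\varepsilon/\|e_0\|$. By (8), every candidate $x$ satisfies $\|a(x)-z\|\le(2m_0+1)\varepsilon$ for some $z\ge q(\mathrm{OPT})$. The point $\Phi(z-a_{\rm fix})$ is free, because no feasible solution has profit above $\mathrm{OPT}$. So the subset sum $\Phi(a(x)-a_{\rm fix})$ is within distance $r/2$ of a free point.

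Cover $B(0,m^2)$ by $m^{O(\ln m)}$ cubes of side $r/2$. All candidates whose sums lie in one cube are within distance $r$ of a single free point. Hence there are $T\le n^dm^{O(\ln m)}$ candidates for each threshold.

The graph has $(m_0L/\varepsilon)^{O(1)}$ nodes. The number of thresholds is at most $2+\max(V-\mathrm{OPT},\Gamma/\gamma)/\varepsilon$. Both quantities are $m^{O(\ln m)}$. By Lemma 7 the run takes time $n^{d/2}m^{O(\ln m)}$. Interleaving costs a further factor $O(\log^4n)$, which this bound absorbs. □

## 6 Algorithm SmoothCore 2: Expected Linear Time

Now let $d=1$. To bound the expected running time, we need a procedure for the instances that Theorem 8 leaves out. It may exceed linear time by a factor $L^{O(1)}$, because we can make $\theta$ correspondingly small. We round the profits and list all nearly optimal solutions, following the approach of [5, 22].

**The procedure Round$(\gamma,\varepsilon)$.** Here we also allow $\gamma=\infty$. Express the profits of the $N$ core items in units of $\varepsilon/N$ and round them down. For each suffix of the core and each rounded profit, compute the least weight of a subset with exactly this rounded profit.

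Let $P^*$ be the largest rounded profit of a feasible core solution; if there is none, stop. With the table, backtracking lists all feasible core solutions of rounded profit at least $P^*-N$, in time $O(N)$ each. The best feasible core solution is among them. Output it if its loss is at most $\gamma$.

Let $Z_\varepsilon$ be the number of feasible solutions of the whole instance with profit at least $\mathrm{OPT}-2\varepsilon$, and let $p_{\max}=\max_i|p_i|$. If $\gamma\ge\Gamma$, every listed solution is counted by $Z_\varepsilon$. The run then succeeds in time

$$O\big(1+N^3(1+p_{\max}/\varepsilon)+NZ_\varepsilon\big).\tag{10}$$

Algorithm SmoothCore 2 interleaves the runs of Split and Round as in Section 5. The runs with $\gamma=\infty$ receive indices comparable to those with $\gamma=1$.

The next lemma is a variant of the generalized winner gap bound of Röglin and Teng [22]. It concerns the whole instance, so it requires no conditioning on the core.

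**Lemma 11.** *If $r\ge1$ and $\varepsilon\le1/(rn^rL)$, then $\mathbf E[Z_\varepsilon-1]=O(n^{1-r})$.*

*Proof.* Fix the weights. For $0\le j\le n$, consider all prefixes $(x_1,\dots,x_j)$ that extend to a feasible solution. Give each the value $e^{p(x)/\varepsilon}$, where $x$ is its best feasible extension, and let $S_j$ be the sum of these values. Then $S_0=e^{\mathrm{OPT}/\varepsilon}$ and $Z_\varepsilon-1\le e^2(S_n/S_0-1)$.

Fix all profits except $p_j$. Consider a prefix of length $j-1$ that can be extended with both values of $x_j$. Its two extensions have values $A_0$ and $A_1e^{p_j/\varepsilon}$, where $A_0$ and $A_1$ do not depend on $p_j$. The larger value $M^+$ is its contribution to $S_{j-1}$, and the smaller value $M^-$ is its contribution to $S_j-S_{j-1}$. Other prefixes contribute nothing to this difference.

Likewise, $S_0=\max(A_0^*,A_1^*e^{p_j/\varepsilon})$ with $A_0^*,A_1^*$ independent of $p_j$. For $\beta=\min(A_0/A_0^*,A_1/A_1^*)$ and every $p_j$, we have

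$$M^-/S_0\le\beta\le M^+/S_0 .$$

Moreover, $M^-\le n^{-r}M^+$ unless $p_j$ lies in a fixed interval of length $2\varepsilon r\ln n$. The density of $p_j$ is at most $1/\sigma$, so this interval has probability at most $2n^{-r}$. Therefore

$$\mathbf E[M^-/S_0]\le2n^{-r}\beta+n^{-r}\,\mathbf E[M^+/S_0]\le3n^{-r}\,\mathbf E[M^+/S_0].$$

Summing over the prefixes gives $\mathbf E[S_j/S_0]\le(1+3n^{-r})\,\mathbf E[S_{j-1}/S_0]$. Hence $\mathbf E[S_n/S_0]\le(1+3n^{-r})^n=1+O(n^{1-r})$. □

**Theorem 12.** *Let $d=1$. Algorithm SmoothCore 2 always computes an optimal solution. There are constants $c,C>0$ such that its expected running time is $O(n)$ for $e^{-c\sqrt{\ln n}}\le\sigma\le1$, and $O(n\sigma^{-C})$ for all $\sigma\in(0,1]$.*

*Proof.* For $r\in\{1,3\}$, let $\varepsilon_r$ be the largest power of two that is at most $1/(rn^rL)$. If $L^8>n$, then by (10) and Lemma 11 the run Round$(\infty,\varepsilon_1)$ bounds the expected running time by $(nL)^{O(1)}=L^{O(1)}$.

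Now assume $L^8\le n$, so that Lemmas 3 and 5 apply. On instances that are not regular we use Round$(\infty,\varepsilon_3)$. These instances have probability $n^{-\omega(1)}$. By (10), the Cauchy–Schwarz inequality and Lemma 11, their contribution to the expected time after preprocessing is at most

$$n^{O(1)}\sqrt{n^{-\omega(1)}\,\mathbf E[1+p_{\max}^2]}+O(n\log^4n)\,\mathbf E[Z_{\varepsilon_3}-1]=o(1).$$

On regular instances, take $\gamma$ from Lemma 5. Then $N\le m_0$ and $p_{\max}\le2L$. Including the cost of interleaving, Round$(\gamma,\varepsilon_1)$ succeeds in time at most $L^{c_3}(n+Z_{\varepsilon_1})$ for a constant $c_3$. By Lemma 11, $\mathbf E[Z_{\varepsilon_1}]=O(1)$. So for every $\sigma$ the expected running time is at most $nL^{O(1)}$.

Suppose that $\sigma\ge e^{-c\sqrt{\ln n}}$ for a small constant $c$. Then $\ln L\le2c\sqrt{\ln n}$, and Theorem 8 applies with $\theta=L^{-c_3}$. We need Round on regular instances only when the bound of that theorem fails. The expected running time is therefore at most

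$$O(n)+\sqrt n\,e^{O(\ln^2L)}+\theta L^{c_3}n+L^{c_3}\,\mathbf E[Z_{\varepsilon_1}]=O(n)+n^{1/2+O(c^2)} .$$

This is $O(n)$ for sufficiently small $c$. If instead $\sigma<e^{-c\sqrt{\ln n}}$, then $L\le\sigma^{-2}$, and the bound $nL^{O(1)}$ is $O(n\sigma^{-C})$. □

Noise on the weights is used in both Lemma 5 and Lemma 6, so our proof does not cover perturbation of the profits alone. We also leave open whether the bound $O(n)$ extends to polynomially small $\sigma$.

## A Proof of Lemma 3

*Property (R1).* Linear independence holds almost surely. By the Gaussian tail bound, some item is not typical with probability at most $2Dn\,e^{-(\ln n)^2/2}$.

*Property (R2).* For a fixed region $R$, the number $\#R$ is a sum of independent indicators with mean $\mu(R)$. By Chernoff bounds,

$$\mu(R)/2-L^2/2\le\#R\le2\mu(R)+L^2/2$$

except with probability $e^{-\Omega(L^2)}=n^{-\omega(1)}$.

A parallelotope $R\subseteq B(0,L^2)$ is the intersection of $2D$ halfspaces with Euclidean unit normals and offsets of size $O(L^2)$. Round the normals and offsets to $n^{-6}\mathbb Z$, move all offsets inward or outward by $n^{-4}$, and intersect with $B(0,L^2)$. This gives regions $R^-\subseteq R\subseteq R^+$ from a fixed collection of size $n^{O(1)}$. The set $R^+\setminus R^-$ is covered by $2D$ slabs of width $O(n^{-4})$, so its $\mu$-measure is $O(n^{-3}/\sigma)\le1$. A union bound over the collection proves (R2).

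*Property (R3).* There are $n^{O(1)}$ choices of $\lambda'$, $v'$ and $h$. Fix one that satisfies the hypothesis. The regions $Q^+$ and $Q^-$ are disjoint, and each has volume $(2s)^dh$. If $a_i\in Q^\pm$, mark item $i$ with this sign, independently with probability $\min_{Q^\pm}f_i/f_i(a_i)$.

The expected number of marks of each sign is at least $2L^9$. So, except with probability $e^{-\Omega(L^9)}$, there are at least $L^9$ marks of each sign. Given the marks, the vectors $v(a_i)$ of the marked items are independent and uniform on $B(v',s)$.

Pair the first $L^9$ items marked $-$ with the first $L^9$ items marked $+$. The differences of their $v$-vectors are independent and log-concave, with mean $0$ and covariance $\frac23s^2I$. By Lemma 1, except with probability $e^{-\kappa L^9}$, their subset sums approximate every point of a ball of radius $\Omega(sL^{9/2})\ge L^2$ to within $e^{-\kappa L^9}\le h$. The chosen pairs give the sets $F^\pm$. A union bound over the choices completes the proof. □
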